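# Trading State-Splitting for Time in Single Layer Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order Single Layer Recurrent Neural Network (SLRNN) with hard-limiting neurons needs three state vectors for the two-state parity recognizer. We ask how many extra state vectors are needed when each input symbol is presented as a block of $\ell$ input vectors. The block code may depend on the recognizer, and feedforward output layers are not counted. We show that, with $\ell=3n^2$, one fixed first-order SLRNN with $\lceil\log_2(n+1)\rceil$ neurons implements every $n$-state recognizer using $n+1$ state vectors. In the worst case both counts are optimal for first-order networks, and for $n\ge3$ second-order networks can not use fewer neurons. When the alphabet and the number of neurons are unrestricted, we also determine the worst-case number of extra vectors for every $n\ge 2$ and every $\ell$. To within an absolute constant factor, it is the least $h$ for which $\binom{n+h}{n}^{\ell}\ge n!$.

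## 1 Introduction

Goudreau, Giles, Chakradhar, and Chen [7] proved that a first-order SLRNN can not implement the minimal parity recognizer, even when it is augmented with output layers. One of the two states must be split. They concluded that the ideal of $\log_2 n$ neurons for $n$ states is not always attainable. Their argument allows any encoding of a symbol by a single input vector. It is natural to ask what remains of the obstruction when a symbol is encoded by a *string* of input vectors. Can time replace state-splitting, and at what rate?

The state vector of an SLRNN with $N$ neurons lies in $\{0,1\}^N$. Each input vector transforms it by a *threshold map*

$$\mathbf y\mapsto g(W\mathbf y+\mathbf b),\tag{1}$$

where $g$ is applied to each entry, $g(x)=1$ for $x>0$, and $g(x)=0$ otherwise. In a first-order SLRNN the matrix $W$ is fixed, and the input vector selects only the bias $\mathbf b$. In a second-order SLRNN it selects both. (We give a second-order network its constant neuron free of charge.) With one-hot input vectors, any finite list of selections is available.

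A recognizer has $n\ge2$ states and a finite alphabet of any size. A *block code* of length $\ell$ assigns a string of $\ell$ input vectors to each symbol. The network starts from a fixed vector and reads the codewords of an input string. It *implements* the recognizer if its final vector always determines whether the string is accepted. As in the augmented architecture of [7], this last decision is left to output layers. We count every state vector that can occur, including those in the middle of a codeword. The setting of [7] is $\ell=1$. Replacing symbols by strings is also the usual form of simulation in algebraic automata theory [13].

Earlier implementations keep the transition table in the weights. Minsky's construction [15] splits each state once for every symbol, and later constructions follow it [2, 17]. For a binary alphabet, $O(\sqrt n)$ neurons suffice if a few clock steps are allowed per symbol [8, 10]. If the input encoding is fixed in advance, $\Omega((n\log n)^{1/3})$ neurons are necessary [1]. A logarithmic bound therefore requires the code to depend on the recognizer, as ours does.

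The closest precedents for our smallest networks are threshold networks without inputs that cycle through all $2^N$ vectors. These go back to Arimoto [3]; see also [5, 16]. Such a network realizes the powers of one permutation, whereas we need every map of the states to themselves. The semigroups realized by individual recurrent neurons are studied in [11].

Section 2 shows that the parity example of [7], with its one extra vector, extends to all recognizers once blocks are allowed. A first-order SLRNN needs exactly $n+1$ state vectors and $\lceil\log_2(n+1)\rceil$ neurons in the worst case. Second-order connections lower this number of neurons only when $n=2$. Section 3 gives the rate of exchange between state vectors and block length, with no limit on the number of neurons. In particular, blocks of length $\ell$ require $\Theta(n^{1+1/\ell})$ state vectors in the worst case.

All logarithms are to base 2. To describe a codeword, we put a *token* on the vector of each state and follow all of the tokens at once. Tokens that meet are merged.

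## 2 Implementation with the Fewest Neurons

We first give a lower bound for first-order SLRNNs and a network that attains it. We then determine when a second-order SLRNN can do with $\log_2 n$ neurons.

### 2.1 First-Order SLRNNs

Write $F_{\mathbf b}$ for the map in Equation 1. The following lemma says that a first-order step which merges no tokens is determined by the set of vectors that it leaves occupied.

**Lemma 1** *Suppose that $F_{\mathbf b}$ and $F_{\mathbf b'}$ are one-to-one on a set $X$, and that $F_{\mathbf b}(X)=F_{\mathbf b'}(X)$. Then they agree on $X$.*

*Proof.* Fix a neuron $i$, and assume by symmetry that $b_i\le b_i'$. Then $F_{\mathbf b}(\mathbf y)_i\le F_{\mathbf b'}(\mathbf y)_i$ for all $\mathbf y$. The two sides have the same sum over $X$, so they are equal at every point of $X$. ∎

**Theorem 1** *Suppose that $r$ symbols of a minimal $n$-state recognizer act as $r$ different permutations of its states. If a first-order SLRNN implements the recognizer with block length $\ell$ and $S$ state vectors, then*

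$$\binom Sn^{\ell}\ge r.\tag{2}$$

*Proof.* Two input strings that lead to the same vector have the same accepted continuations. By minimality, a vector that occurs between codewords therefore represents a unique state. Choose one such vector for each state and put a token on it.

The codeword of a permutation takes the tokens to vectors that represent distinct states. Hence they occupy a set of $n$ vectors after each of its $\ell$ steps. By Lemma 1 and induction, this sequence of sets determines the path of every token, and so it determines the permutation. There are at most $\binom Sn^\ell$ such sequences. ∎

If $r\ge2$, then $S\ge n+1$ for every block length. The case $n=r=2$, $\ell=1$ is Theorem 3 of [7].

To attain this bound we use a counter that the input can reload. It is built by doubling an orbit, in the spirit of [3, 16]. The additional property that we need is that one vector lies on the decision boundary of every neuron.

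**Lemma 2** *For every $N\ge1$ there are a matrix $W$ and a listing $\mathbf v_0,\ldots,\mathbf v_{2^N-1}$ of $\{0,1\}^N$ with the following property. For every $j$, some bias $\mathbf b$ gives*

$$F_{\mathbf b}(\mathbf v_0)=\mathbf v_j,\qquad F_{\mathbf b}(\mathbf v_i)=\mathbf v_{i-1}\quad\text{for all } i\ge1.\tag{3}$$

*Proof.* An affine change of coordinates lets us work in $\{-1,1\}^N$, with $\operatorname{sgn}$ in place of $g$. Let $\mathbf 1$ be the all-ones vector. We construct a matrix $A_N$ and a vertex $\mathbf s_N$ of the cube such that:

(a) $A_N\mathbf 1=\mathbf 0$, and every entry of $A_N\mathbf y$ is a nonzero even integer when $\mathbf y\ne\pm\mathbf 1$.

(b) Iterating $\mathbf y\mapsto\operatorname{sgn}(A_N\mathbf y)$ leads from $\mathbf s_N$ to $\mathbf 1$ along a path $P$, and the paths $P$ and $-P$ partition the cube.

Take $A_1=(0)$ and $\mathbf s_1=(1)$. For $t=\pm1$, define

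$$A_{N+1}(\mathbf y,t)=\Big(2A_N\mathbf y+(t-y_1)\mathbf s_N,\ \ \sum_{i=1}^N(t-y_i)\Big).\tag{4}$$

This map is linear, has even entries, and vanishes at $\pm(\mathbf 1,1)$. Everywhere else its last entry has the sign of $t$. Its first $N$ entries have the signs of $A_N\mathbf y$ when $\mathbf y\neq\pm\mathbf 1$. They equal $2\mathbf s_N$ at $(-\mathbf 1,1)$ and $-2\mathbf s_N$ at $(\mathbf 1,-1)$. This proves (a). On the half of the cube where $t=1$, the iteration follows $-P$, jumps to $\mathbf s_N$, and then follows $P$. This proves (b), with $\mathbf s_{N+1}=(-\mathbf s_N,1)$.

For $\mathbf x\in\{-1,1\}^N$, now consider

$$\mathbf y\mapsto\operatorname{sgn}\big(2A_N\mathbf y+(1-y_1)\mathbf s_N+\mathbf x\big).\tag{5}$$

Only the bias depends on $\mathbf x$. If $\mathbf y\neq\pm\mathbf 1$, each entry of the first term has magnitude at least 4, while the other terms contribute at most 3. The result is then $\operatorname{sgn}(A_N\mathbf y)$. The vector $-\mathbf 1$ goes to $\mathbf s_N$, and $\mathbf 1$ goes to $\mathbf x$. List the vertices of $-P$ followed by those of $P$, number them backwards from $\mathbf v_0=\mathbf 1$, and take $\mathbf x=\mathbf v_j$. ∎

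**Theorem 2** *For every $n\ge2$ there is a first-order SLRNN with $\lceil\log(n+1)\rceil$ neurons and three input vectors that implements every $n$-state recognizer with block length $3n^2$ and at most $n+1$ state vectors. Only the code, the starting vector, and the output layers depend on the recognizer.*

*If the recognizer is minimal and two of its symbols act as different permutations, then no first-order implementation of any block length has fewer state vectors or fewer neurons.*

*Proof.* The second assertion follows from Theorem 1. For the first, apply Lemma 2 with $N=\lceil\log(n+1)\rceil$. Let the inputs $\mathbf I_-$, $\mathbf I_0$, and $\mathbf I_+$ send $\mathbf v_0$ to $\mathbf v_{n-2}$, $\mathbf v_{n-1}$, and $\mathbf v_n$, respectively. Represent the states $0,\ldots,n-1$ by $\mathbf v_0,\ldots,\mathbf v_{n-1}$. Only $\mathbf v_0,\ldots,\mathbf v_n$ can then occur.

Suppose that $\mathbf v_n$ is empty, and let $T_i$ be the set of tokens on $\mathbf v_i$. By Equation 3, each of the following strings leaves $\mathbf v_n$ empty and replaces the list $(T_0,\ldots,T_{n-1})$ as shown:

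$$\begin{aligned}
\mathbf I_0&:\quad (T_1,\ldots,T_{n-1},T_0),\\
\mathbf I_+\mathbf I_-&:\quad (T_2,\ldots,T_{n-1},T_1,T_0),\\
\mathbf I_+\mathbf I_0&:\quad (T_2,\ldots,T_{n-1},\emptyset,T_0\cup T_1).
\end{aligned}\tag{6}$$

A *pass* is a concatenation of these strings with total length $n$. It rotates the list once around. Its net effect is to exchange or merge any chosen disjoint pairs of adjacent entries. Odd-even transposition sorting produces any permutation of $n$ entries in $n$ rounds of disjoint adjacent exchanges [12]. Hence $n$ passes can permute the list arbitrarily.

Let a symbol act on the states by the map $f$, and give the token of state $q$ the value $f(q)$. Use $n$ passes to sort the tokens by value. Use $n$ passes to merge tokens of equal value, working from left to right. Use $n$ more to move the token of each value $p$ to $\mathbf v_p$. This is a codeword of length $3n^2$ for the symbol. ∎

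For example, when $n=7$ Equation 5 gives, in $\pm1$ coordinates,

$$W=\begin{bmatrix}-3&4&-2\\-5&4&2\\-3&-2&4\end{bmatrix},\qquad
\mathbf b_-=\begin{bmatrix}2\\-2\\0\end{bmatrix},\quad
\mathbf b_0=\begin{bmatrix}2\\0\\0\end{bmatrix},\quad
\mathbf b_+=\begin{bmatrix}0\\0\\0\end{bmatrix}.\tag{7}$$

These three neurons implement every seven-state recognizer.

Theorem 2 also has a consequence that makes no mention of codes. The *transition semigroup* of a network consists of the maps of $\{0,1\}^N$ induced by strings of input vectors. A group *divides* a semigroup if it is a homomorphic image of a subsemigroup.

**Corollary 1** *Let $N\ge2$. A noncyclic finite group divides the transition semigroup of some first-order SLRNN with $N$ neurons if and only if it divides the symmetric group on $2^N-1$ points.*

*Proof.* Sufficiency follows from the construction in Theorem 2, with $n=2^N-1$. For necessity, recall that if a finite semigroup maps onto a group, then so does one of its subgroups $H$. The maps in $H$ have a common image $X$, on which $H$ acts faithfully. If $X$ is not the whole cube, then $H$ embeds in the stated symmetric group. Otherwise every element of $H$ is a product of bijective maps $F_{\mathbf b}$. By Lemma 1 there is at most one such map, so $H$ is cyclic. ∎

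### 2.2 Second-Order SLRNNs

Any implementation of a minimal recognizer needs at least $\lceil\log n\rceil$ neurons. A second-order network can therefore use fewer neurons than Theorem 2 only when $n$ is a power of two. The next theorem says exactly when it does.

**Theorem 3** *A minimal recognizer with $2^N$ states has a second-order implementation with $N$ neurons, for some block length, if and only if some involution of its states without fixed points commutes with every symbol that acts as a permutation.*

*Proof.* We again use $\pm1$ coordinates. In an implementation with $N$ neurons, vectors and states correspond one-to-one. Every step in the codeword of a permutation is thus a bijection of the cube, so in that step each neuron fires on exactly half of the cube. A neuron with bias at most zero can not fire at both $\mathbf y$ and $-\mathbf y$. A neuron with positive bias can not be silent at both. In either case it must fire at exactly one of the two. Hence negation is the required involution.

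Conversely, identify the states with the cube so that the involution becomes negation. We write the action of each symbol as a product of threshold maps. The identity map can then be used to pad the codewords to equal length.

The function $\operatorname{sgn}(Ny_j-\sum_i y_i-1)$ equals $y_j$ except at $\mathbf 1$. Using it in some coordinates, and $y_j$ in the others, we can send $\mathbf 1$ to any vector while fixing all other vectors. By changing signs of coordinates, we see that every map that moves just one vector is a threshold map. (A similar device is used for belief networks in [14].) By Howie's theorem [9], every non-bijective map of a finite set to itself is a product of maps that move just one point.

It remains to obtain the bijections that commute with negation. For a nonempty set $J$ of coordinates, replace each $y_j$ with $j\in J$ by

$$\operatorname{sgn}\Big((|J|-1)y_j-\sum_{i\in J}y_i\Big).\tag{8}$$

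This negates the coordinates in $J$ if they are all equal, and otherwise does nothing. After changes of sign, the case $|J|=N$ exchanges the two members of any one pair $\{\mathbf p,-\mathbf p\}$. For $N\ge2$, the case $|J|=N-1$ exchanges the pairs $\{\mathbf p,-\mathbf p\}$ and $\{\mathbf p',-\mathbf p'\}$, for any neighbors $\mathbf p$ and $\mathbf p'$ in the cube. Since the cube is connected, the latter maps generate all permutations of the pairs. Together the two kinds generate every bijection that commutes with negation. ∎

Let $\mathcal P_n$ be the recognizer with $n$ states, one accepting state, and one symbol for each of the $n!$ permutations. It is minimal. For $n\ge3$, only the identity commutes with all of its symbols. So for every $n\ge3$, first-order and second-order networks both need exactly $\lceil\log(n+1)\rceil$ neurons in the worst case, when the block length is unrestricted. For $n=2$ they need two neurons and one neuron, respectively.

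## 3 Block Length and State-Splitting

We now fix the block length and place no limit on the number of neurons or input vectors. Let $h(n,\ell)$ be the least $h$ such that every $n$-state recognizer has a first-order implementation with block length $\ell$ and at most $n+h$ state vectors. Define

$$h_0(n,\ell)=\min\Big\{h\ge0:\ \binom{n+h}{n}^{\ell}\ge n!\Big\}.\tag{9}$$

Theorem 1, applied to $\mathcal P_n$, gives $h(n,\ell)\ge h_0(n,\ell)$. We will match this bound with one construction for short blocks and another for long blocks. Both use the following way of specifying a network.

Let $V$ be a finite set. Take a family of subsets $Y\subseteq V$ whose indicator functions span $\mathbb R^V$, and give each $Y$ a linear order $<_Y$ on $V$. A *move* is a partial map $\varphi$ from $V$ to $V$ such that, for every $Y$, the set $\varphi^{-1}(Y)$ is an initial segment of the domain of $\varphi$ under $<_Y$. The segment may be empty.

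**Lemma 3** *There is a first-order SLRNN with distinct vectors $\mathbf e(v)$, $v\in V$, in which every move $\varphi$ has an input vector that sends $\mathbf e(v)$ to $\mathbf e(\varphi(v))$ for all $v$ in the domain of $\varphi$.*

*Proof.* Use one neuron for each $Y$, and let $\mathbf e(v)_Y=1$ exactly when $v\in Y$. By the spanning condition these vectors are distinct, and every real function of $v$ is a linear function of $\mathbf e(v)$. Choose the weights of neuron $Y$ so that its weighted sum at $\mathbf e(v)$ is minus the rank of $v$ under $<_Y$. Ranks start at 1. For the move $\varphi$, let the bias of this neuron be $\frac12$ plus the largest rank in $\varphi^{-1}(Y)$, or $\frac12$ if that set is empty. On the domain of $\varphi$, the neuron fires exactly when $\varphi(v)\in Y$. ∎

### 3.1 Short Blocks

Here each state is split into about $n^{1/\ell}$ copies, and a codeword performs a radix sort.

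**Lemma 4** *For all $n\ge2$ and $\ell\ge1$, we have $n+h(n,\ell)\le4n\lceil n^{1/\ell}\rceil$.*

*Proof.* We give $V$ two linear orders, called *arrival* and *departure*. The sets $Y$ are the initial segments of the arrival order, and every $<_Y$ is the departure order. Then any partial map that is nondecreasing from the departure order to the arrival order is a move. Let $Q=\{0,\ldots,n-1\}$ be the set of states, and let a symbol act by $f:Q\to Q$.

If $\ell=1$, take $V=Q\times Q$, and let $(p,q)$ represent $q$. Arrival compares $p$ and then $q$, while departure compares $q$ and then $p$. The map $(p,q)\mapsto(q,f(q))$ is a move, so $n^2$ vectors suffice.

Now let $\ell\ge2$ and $D=\lceil n^{1/\ell}\rceil$. The set $V$ has two parts of size $2nD$, and the first precedes the second in both orders.

- The first part consists of pairs $(x,j)$ with $0\le x<n$ and $0\le j<2D$. Arrival compares $x$ and then $j$. Departure compares $j$ and then $x$.
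- The second part consists of pairs $[i,q]$ with $0\le i<2D$ and $q\in Q$. The pair $[i,q]$ represents state $q$. Arrival compares $i$ first, and then takes $q$ in increasing order if $i<D$ and in decreasing order if $i\ge D$. Departure compares $q$ and then $i$.

Sort the states by their values under $f$, and cut the list into at most $B=D^{\ell-2}$ consecutive buckets of size at most $D^2$. Let $\beta(q)\in\{0,\ldots,B-1\}$ be the number of the bucket that contains $q$.

Within one bucket, read the values $f(q)$ in order of increasing $q$. This sequence splits into at most $D$ nondecreasing and at most $D$ decreasing subsequences, by the Erdős–Szekeres argument [6]. Indeed, remove nondecreasing subsequences of length $D$ for as long as possible, which is at most $D$ times. Label each remaining term with the length of the longest nondecreasing subsequence of remaining terms that ends there. The labels are less than $D$, and terms with equal labels are decreasing.

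Number the nondecreasing subsequences from $0$ and the decreasing ones from $D$. Let $i(q)$ be the number of the subsequence that contains the term $f(q)$, and define the key

$$\kappa(q)=\begin{cases}i(q)B+\beta(q)&\text{if } i(q)<D,\\ i(q)B+B-1-\beta(q)&\text{if } i(q)\ge D.\end{cases}\tag{10}$$

Order the states by $\kappa(q)$ and then by $q$. In this order $i(q)$ is nondecreasing. Among states with the same $i(q)$, the value $f(q)$ is nondecreasing if $i(q)<D$ and nonincreasing otherwise. Hence $q\mapsto[i(q),f(q)]$ is nondecreasing from this order to the arrival order.

Since $\kappa(q)<(2D)^{\ell-1}$, the key has digits $\kappa_1(q),\ldots,\kappa_{\ell-1}(q)$ in base $2D$, with the least significant first. The codeword consists of the following moves.

Step 1 sends every $[i,q]$ to $(q,\kappa_1(q))$, which leaves one token for each state. For $2\le t\le\ell-1$, step $t$ numbers the tokens $0,\ldots,n-1$ in departure order and sends the token of $q$, if it has number $x$, to $(x,\kappa_t(q))$. All of these maps are nondecreasing from departure to arrival. By induction, after step $t$ the departure order sorts the tokens lexicographically by $(\kappa_t(q),\ldots,\kappa_1(q),q)$. After step $\ell-1$ it therefore sorts them by $\kappa(q)$ and then by $q$. So step $\ell$ can send the token of $q$ to $[i(q),f(q)]$, which represents $f(q)$. ∎

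### 3.2 Long Blocks

Here each state has just one vector between codewords. The extra vectors serve as a small switching network through which the tokens are routed.

**Lemma 5** *There is an absolute constant $c$ with the following property. If $k\le n/2$ is a power of two and*

$$\ell\ge c\,\frac nk\cdot\frac{\log n}{\log(n/k)},\tag{11}$$

*then $h(n,\ell)<3k$.*

*Proof.* Let $d=\lceil n/k\rceil\ge2$. The set $V$ consists of $k$ *banks*, numbered $0,\ldots,k-1$. Each bank has $d$ *cells*, one *head*, and one *port*. Thus $|V|<n+3k$. We use the following sets $Y$, whose indicator functions span $\mathbb R^V$.

- Each single cell. Its order begins with that cell and then the head of its bank.
- Each single head. Its order begins with that head and then the port of its bank.
- For each $\gamma$, the union of banks $0,\ldots,\gamma$. Its order begins with its own cells and heads, followed by all $k$ ports in numerical order.

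We use two kinds of maps. In a *local move*, each bank independently does nothing, sends one of its cells to its port, sends its port to its head, or sends its head to one of its cells. All other elements stay fixed. A *shift* fixes the cells and heads and applies a nondecreasing partial map from ports to ports.

Both kinds are moves. The preimage of a single cell or head consists of the first zero, one, or two elements of its order. The preimage of a union of banks consists of its own cells and heads, together with an initial segment of the ports in the domain.

Represent the states by $n$ of the cells. Heads and ports will be empty between the operations below.

*Operations within banks.* Three local moves transfer the contents of one cell to another, merging them with anything already there. Six local moves exchange two cells, with one token waiting at the head while the other enters the port. In $O(d)$ steps, therefore, all banks can simultaneously apply arbitrary maps to their own cells.

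*Rounds.* Divide the $\log k$ bits of a bank number into $u=\lceil\log k/\lfloor\log d\rfloor\rceil$ digits, each of radix at most $d$. Fix a digit of radix $\rho$ and a number $t$. In a *round*, every bank sends one token of its choice to the bank obtained by adding $t$ modulo $\rho$ to that digit.

A round takes seven steps. For all banks in which the digit does not wrap around, the bank number changes by the same amount. Their tokens can thus go from cell to port, through one shift, and from port to head. Three more steps do the same for the other banks. Each head now holds one token, which goes to the vacated cell of its bank.

*Permutations of the cells.* Fill the empty cells with dummy tokens. It suffices to bring every token to the correct bank, and for $k=1$ there is nothing to do. König's theorem states that a $d$-regular bipartite multigraph is a union of $d$ perfect matchings. So the tokens split into $d$ *batches*, each with one token starting in every bank and one token destined for every bank.

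Each batch requires a permutation of the bank numbers. We use the rearrangement theorem for Clos–Beneš networks [4]: every permutation of a product $X_1\times\cdots\times X_u$ of finite sets is a product of $2u-1$ permutations that change only coordinates $1,2,\ldots,u,\ldots,2,1$, respectively. The routing thus has $2u-1$ stages, and in each stage all batches change the same digit.

Consider a stage whose digit has radix $\rho$. A *line* is a set of $\rho$ banks whose numbers differ only in this digit. Select $\rho$ batches and label them by the residues modulo $\rho$. In round $t=1,\ldots,\rho-1$, each bank with digit $x$ sends its token of batch $x+t$ to the bank of its line with digit $x+t$. The bank with digit $j$ then holds all $\rho$ tokens of batch $j$ in its line. These tokens have distinct destinations in the line, so $\rho-1$ further rounds deliver them.

Repeating this $\lceil d/\rho\rceil$ times handles every batch. The last selection is filled out, if necessary, with batches that are returned to where they were. A stage thus takes at most $4d$ rounds. Any permutation of the cells therefore takes $O(d(u+1))$ steps.

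*Arbitrary maps.* Let a symbol act by $f$, and give the token of $q$ the value $f(q)$. Permute the cells so that these values are sorted across the banks, and discard the dummy tokens. Within each bank, merge tokens of equal value.

Only the least value in a bank can also occur in an earlier bank. Every bank in which this happens sends that token to its port, and a shift takes it to the earliest bank that contains its value. This map of ports is nondecreasing because the values are sorted. All tokens that arrive at one port have the largest value in the receiving bank, and two local moves merge them with the token of that value. There is now just one token for each value. A second permutation takes it to the cell of the corresponding state.

The total number of steps is $O(d(u+1))$. We have $d\le2n/k$ and

$$u+1\le2+\frac{2\log k}{\log(n/k)}=\frac{2\log n}{\log(n/k)}.$$

For a suitable $c$, the total is therefore at most the right side of Equation 11. Idle moves pad each codeword to length $\ell$. ∎

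### 3.3 The Rate of Exchange

**Theorem 4** *There is an absolute constant $C$ such that, for all $n\ge2$ and $\ell\ge1$,*

$$h_0(n,\ell)\le h(n,\ell)\le C\,h_0(n,\ell).\tag{12}$$

*Moreover, $e^{-2}n^{1+1/\ell}\le n+h(n,\ell)\le8n^{1+1/\ell}$.*

*Proof.* We have already noted the lower bound in Equation 12. Write $h_0=h_0(n,\ell)$, which is at least 1, and let $S=n+h_0$. Then

$$(eS/n)^{n\ell}\ge\binom Sn^{\ell}\ge n!\ge(n/e)^n,$$

so $n^{1+1/\ell}\le e^2S$. Together with Lemma 4, this proves the last assertion.

Let $K=\max(1,4c)$, where $c$ is the constant of Lemma 5. If $n\le24K^2h_0$, then

$$h(n,\ell)\le8n^{1+1/\ell}\le8e^2S\le8e^2(24K^2+1)h_0.$$

Suppose instead that $n>24K^2h_0$. Choose a power of two $k$ with $Kh_0\le k<2Kh_0$. Then $k\le n/2$ and $n/k\ge\sqrt{6n/h_0}$. Also,

$$(6n/h_0)^{h_0\ell}\ge(eS/h_0)^{h_0\ell}\ge\binom Sn^\ell\ge n!\ge n^{n/2}.$$

It follows that

$$c\,\frac nk\cdot\frac{\log n}{\log(n/k)}\le\frac{4c}{K}\cdot\frac{n\log n}{2h_0\log(6n/h_0)}\le\ell.$$

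Lemma 5 now gives $h(n,\ell)<3k<6Kh_0$. ∎

Thus one step per symbol requires $\Theta(n^2)$ state vectors in the worst case, and two steps require $\Theta(n^{3/2})$. A total of $O(n)$ vectors suffices exactly when $\ell=\Omega(\log n)$. Since $(n/h)^h\le\binom{n+h}{n}\le(n+1)^h$ for $h\ge1$, a bounded number of extra vectors suffices exactly when $\ell=\Omega(n)$.

## 4 Conclusion

The obstruction found in [7] survives every block code, but with long enough blocks it costs only one state vector. A fixed first-order SLRNN with $N\ge2$ neurons implements every recognizer with fewer than $2^N$ states. No SLRNN of either order with $N\ge 2$ neurons implements the recognizer $\mathcal P_{2^N}$. With shorter blocks, the worst-case number of extra vectors is given, up to a constant factor, by counting the sets that the tokens can occupy.

We have not minimized neurons and block length together. The networks of Section 3 use about as many neurons as state vectors. With $n+1$ state vectors, Theorem 1 forces a block length of $\Omega(n)$ in the worst case, while Theorem 2 uses $3n^2$. The best block length for $\lceil\log(n+1)\rceil$ neurons remains open.
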